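\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\boldsymbol{\sigma}}

\begin{document}

\title{Classifying Hebbian Crosstalk Effects by Counting Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent R\u{a}dulescu showed that the signs of the covariances classify the dynamics of an Oja neuron with crosstalk and three unbiased inputs. She also located the eigenvalues that govern learning in any dimension, for a common negative covariance and arbitrary bias. We give short proofs of both theorems from one identity. It reduces each of them to a quadratic form that is already a combination of independent squares, and the conclusions are read from the signs of the coefficients. The proofs need no characteristic polynomials or limiting arguments, and they include the critical error values.
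\end{abstract}

\section{Introduction}

In this paper, we return to two questions about Hebbian learning when part of each update leaks to the wrong synapses. For which inputs does the network still learn a single direction? At what error level does the outcome change abruptly? R\u{a}dulescu~\cite{R} answered them with a classification theorem in dimension three (Theorem 2.1 there) and a spectral theorem in dimension $n$ (the theorem of Appendix 2 there, with Propositions 3.1 and 3.2). Our aim is a simpler proof of both.

The rest of the introduction recalls the model and proves the one lemma we need. Section~\ref{three} derives the classification from it, and Section~\ref{high} derives the $n$-dimensional theorem. Section~\ref{disc} compares our argument with the original one.

\subsection{The Oja model with crosstalk}

Oja's neuron~\cite{Oja} adjusts a weight vector $\bw\in\mathbb{R}^n$ in response to inputs with covariance matrix $\bC$. With crosstalk, the averaged learning rule is
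\begin{equation}\label{sys}
\dot\bw=\gamma\,[\bE\bC\bw-(\bw^T\bC\bw)\bw],
\qquad \bE=s\bI+\epsilon\one\one^T,\qquad s=1-n\epsilon .
\end{equation}
Here $\gamma>0$ is the learning rate, $\one=(1,\dots,1)^T$, and the error satisfies $0\le\epsilon<1/n$. The matrix $\bE$ fixes $\one$ and multiplies $\one^\perp$ by $s>0$, so it is positive definite.

It is well known that the spectrum of $\bE\bC$ controls the dynamics~\cite{RCA,RA}. For completeness, Appendix 1 proves this in the following form.

\begin{prop}\label{dyn}
Let $\bC$ be positive definite. Expand $\bw(0)\neq0$ along the eigenspaces of $\bE\bC$, and let $\bp$ be the nonzero component with the largest eigenvalue, $\xi$. Then
\[
\bw(t)\longrightarrow\sqrt{\xi/(\bp^T\bC\bp)}\;\bp\qquad(t\to\infty).
\]
This equilibrium is a hyperbolic attractor if and only if $\xi$ is the largest eigenvalue of $\bE\bC$ and is simple.
\end{prop}

Thus all trajectories outside a proper subspace converge to leading eigenvectors, normalized by $\bw^T\bC\bw=\xi$. These form the \emph{attracting set}. It consists of two opposite hyperbolic attractors, an ellipse of equilibria, or an ellipsoid of equilibria, when the leading eigenvalue is simple, double or triple, respectively.

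R\u{a}dulescu, Cox and Adams~\cite{RCA} found that crosstalk degrades learning gradually for uncorrelated and positively correlated inputs. R\u{a}dulescu and Adams~\cite{RA} found a bifurcation for two unbiased, negatively correlated inputs. Like~\cite{R}, these studies work with the characteristic polynomial of $\bE\bC$. We count the eigenvalues on either side of a test point by Sylvester's law of inertia. This device is standard in numerical linear algebra, where it is called spectrum slicing~\cite{Parlett}, and interlacing under rank-one changes is also classical~\cite{Golub}. The splitting of $\bE$ in \eqref{sys} and the quantities $\eta$, $\lambda_j$, $f_j$ below come from~\cite{R}. Our contribution is to notice that at the test points $\eta$ and $\lambda_j$ the count can be made by inspection.

\subsection{Counting eigenvalues}

Let $\bS$ be a real symmetric matrix, and write $\bx^T\bS\bx=\sum_i\alpha_i\ell_i(\bx)^2$ with linearly independent linear forms $\ell_i$. The law of inertia~\cite[Section 4.5]{HJ} says that the number of positive (negative) coefficients $\alpha_i$ equals the number of positive (negative) eigenvalues of $\bS$. We call it the number of positive (negative) \emph{squares} of the form. An invertible linear substitution does not change it. Eigenvalues are always counted with multiplicity.

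\begin{lem}\label{count}
For symmetric $\bC$, the eigenvalues of $\bE\bC$ are real. For every real $r$, the number of them above (below) $sr$ is the number of positive (negative) squares of
\[
Q_r(\bx)=\bx^T(\bC-r\bI)\bx+\epsilon r\,(\one^T\bx)^2 .
\]
\end{lem}

\begin{proof}
Let $\bS=\bC-r\bI+\epsilon r\one\one^T$ be the matrix of $Q_r$. Since $\bE\one=\one$,
\[
\bE\bS=\bE\bC-r(\bE-\epsilon\one\one^T)=\bE\bC-sr\bI .
\]
Moreover, $\bE\bS$ is similar to $\bE^{1/2}\bS\bE^{1/2}$, which is the symmetric matrix of the form $Q_r(\bE^{1/2}\bx)$.
\end{proof}

\section{Sign classes and dynamics in three dimensions}\label{three}

Let $n=3$, and let the inputs be unbiased: $\bC$ has diagonal entries $v$ and off-diagonal entries $\pm c$, where $v>2|c|>0$. In particular, $\bC$ is positive definite. The input belongs to Class \textbf{A}, \textbf{B}, \textbf{C} or \textbf{D} when $0$, $1$, $2$ or $3$ of the entries above the diagonal are negative. Put $b=|c|$ in Classes \textbf{A} and \textbf{C}, put $b=-|c|$ in Classes \textbf{B} and \textbf{D}, and set
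\[
a=v-b>0,\qquad \eta=sa,\qquad \epsilon^*=\frac{|c|}{v+|c|}<\frac13 .
\]
The following is Theorem 2.1 of~\cite{R}, with its conclusions written out.

\begin{thm}\label{class}
Given $v$, $|c|$, $\gamma$ and $\epsilon$, the class determines the system \eqref{sys} up to relabeling the inputs. The eigenvalues $\xi_1\ge\xi_2\ge\xi_3$ of $\bE\bC$ and the attracting set are as follows.
\begin{center}\upshape
\begin{tabular}{c|l|l|l}
Class & Error & Eigenvalues & Attracting set\\ \hline
\textbf{A} & any $\epsilon$ & $\xi_1>\xi_2=\xi_3=\eta$ & the two points $\pm\one/\sqrt3$\\ \hline
\textbf{B} & $\epsilon=0$ & $\xi_1=\xi_2=\eta>\xi_3$ & an ellipse\\
 & $\epsilon>0$ & $\xi_1>\xi_2=\eta>\xi_3$ & two points\\ \hline
\textbf{C} & $\epsilon=0$ & $\xi_1>\xi_2=\xi_3=\eta$ & two points\\
 & $\epsilon>0$ & $\xi_1>\xi_2>\xi_3=\eta$ & two points\\ \hline
\textbf{D} & $\epsilon<\epsilon^*$ & $\xi_1=\xi_2=\eta>\xi_3$ & an ellipse in $\one^\perp$\\
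 & $\epsilon=\epsilon^*$ & $\xi_1=\xi_2=\xi_3=\eta$ & an ellipsoid\\
 & $\epsilon>\epsilon^*$ & $\xi_1>\xi_2=\xi_3=\eta$ & the two points $\pm\one/\sqrt3$
\end{tabular}
\end{center}
In Classes \textbf{A} and \textbf{D}, the matrix $\bE\bC$ multiplies $\one$ by $v+2b$ and $\one^\perp$ by $\eta$.
\end{thm}

\begin{proof}
Two of the three covariances are equal, and relabeling the inputs leaves $\bE$ unchanged, so we may assume $C_{13}=C_{23}$. Then $\bC=a\bI+b\sg\sg^T$, where $\sg=\one$ in Classes \textbf{A}, \textbf{D} and $\sg=(1,1,-1)^T$ in Classes \textbf{B}, \textbf{C}. By Lemma~\ref{count}, the eigenvalues above and below $\eta$ are counted by
\begin{equation}\label{Q3}
Q_a(\bx)=b\,(\sg^T\bx)^2+\epsilon a\,(\one^T\bx)^2 .
\end{equation}

In Classes \textbf{A} and \textbf{D}, this is a single square. Its coefficient $b+\epsilon a$ is positive in \textbf{A} and has the sign of $\epsilon-\epsilon^*$ in \textbf{D}. Here $\bC$ multiplies $\one$ by $v+2b$ and $\one^\perp$ by $a$, which gives the last sentence of the theorem.

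In Classes \textbf{B} and \textbf{C}, the two squares are independent, so the signs are those of $b$ and $\epsilon$.

This gives every relation in the table except $\xi_1>\xi_2$ in Class \textbf{C} with $\epsilon>0$. There $\sg$ is an eigenvector for the largest eigenvalue $\mu$ of $\bC$. Hence $Q_\mu\le0$ on the plane $\one^\perp$, while $Q_\mu(\sg)=\epsilon\mu>0$. So $Q_\mu$ has exactly one positive square, and $\xi_1>s\mu\ge\xi_2$. The attracting sets follow from Proposition~\ref{dyn}.
\end{proof}

In terms of learning, the four classes behave as follows.

\medskip\noindent\textbf{\emph{Class A.}} The network learns the principal component $\one$ exactly, whatever the error.

\medskip\noindent\textbf{\emph{Class B.}} Without error, any direction in the plane $\sg^\perp$ can be learned. Every positive error selects a single direction.

\medskip\noindent\textbf{\emph{Class C.}} The leading eigenvalue is always simple, so the learned direction starts at $\sg$ and varies smoothly with the error.

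\medskip\noindent\textbf{\emph{Class D.}} Any direction in $\one^\perp$ can be learned while $\epsilon<\epsilon^*$. Beyond $\epsilon^*$, the network learns the orthogonal direction $\one$.

\section{An application in arbitrary dimension}\label{high}

Now let $\bC$ have diagonal entries $v+\delta_1,\dots,v+\delta_n$, with $v>0$ and biases $\delta_i\ge0$, and let all its off-diagonal entries equal $c$. The case treated in~\cite{R} is $c<0$, but we allow any sign. Suppose the biases take the distinct values $\nu_1>\dots>\nu_N$, and that $\nu_j$ occurs $k_j$ times. Put
\[
d_j=v+\nu_j-c,\qquad \lambda_j=sd_j,\qquad f_j=c+\epsilon d_j ,
\]
so that $\lambda_1>\dots>\lambda_N$ and $f_1\ge\dots\ge f_N$. Set $\lambda_0=+\infty$ and $\lambda_{N+1}=-\infty$.

\begin{thm}\label{gen}
The spectrum of $\bE\bC$ consists of $k_j-1$ copies of each $\lambda_j$, together with $N$ real numbers $\xi_1>\dots>\xi_N$ such that
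\begin{equation}\label{order}
\lambda_{j+1}<\xi_j<\lambda_{j-1},\qquad
\operatorname{sign}(\xi_j-\lambda_j)=\operatorname{sign}f_j\qquad(1\le j\le N).
\end{equation}
\end{thm}

\begin{proof}
Since $\bx^T\bC\bx=\sum_i(v+\delta_i-c)x_i^2+c(\one^T\bx)^2$, we have
\begin{equation}\label{Qn}
Q_{d_j}(\bx)=\sum_{i:\ \delta_i\ne\nu_j}(\delta_i-\nu_j)\,x_i^2+f_j\,(\one^T\bx)^2 .
\end{equation}
The sum omits at least one coordinate, so these $n-k_j+1$ squares are independent. Write $[P]$ for $1$ if $P$ holds and $0$ otherwise. By Lemma~\ref{count}, exactly $\sum_{i<j}k_i+[f_j>0]$ eigenvalues lie above $\lambda_j$, exactly $\sum_{i>j}k_i+[f_j<0]$ lie below it, and so at least $k_j-1$ equal it.

Set aside $k_i-1$ copies of every $\lambda_i$, and call the remaining eigenvalues $\xi_1\ge\dots\ge\xi_N$. Of these, $j-1+[f_j>0]$ lie above $\lambda_j$ and $N-j+[f_j<0]$ lie below it, for each $j$. This is \eqref{order}.

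Finally, let $j<N$. If $f_j\ge0$, then $\xi_j\ge\lambda_j>\xi_{j+1}$. Otherwise $f_{j+1}<0$, and $\xi_j>\lambda_{j+1}>\xi_{j+1}$.
\end{proof}

For $c<0$, the number $f_j$ has the sign of $\epsilon-\epsilon_j^*$, where $\epsilon_j^*=-c/d_j$. So $\xi_j$ lies in $(\lambda_{j+1},\lambda_j)$ below this critical error, equals $\lambda_j$ at it, and lies in $(\lambda_j,\lambda_{j-1})$ above it. This gives the theorem of Appendix 2 in~\cite{R}, with all three of its orderings (I)--(III).

\medskip\noindent\textbf{Distinct biases.} If $N=n$, then $\bE\bC$ has $n$ distinct real eigenvalues for every $\epsilon$. This is Proposition 3.1 of~\cite{R}.

\medskip\noindent\textbf{Repeated biases.} If $c<0$, $k_1\ge2$ and $\epsilon<\epsilon_1^*$, then $\xi_1<\lambda_1$. The leading eigenvalue is therefore $\lambda_1$, with multiplicity exactly $k_1-1$. This is Proposition 3.2 of~\cite{R}.

\section{Discussion}\label{disc}

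The only earlier proofs we know are those of~\cite{R}. In dimension three, they compute and factor the characteristic polynomials of several model matrices, and order the roots by evaluating a quadratic factor at the third root. In dimension $n$, they evaluate the determinant at each $\lambda_j$ by row and column operations, and apply the intermediate value theorem through three sign tables. The tables require distinct biases and noncritical errors, and repeated biases are reached by a limit.

Formulas \eqref{Q3} and \eqref{Qn} replace all of these steps. The sign of a determinant records only the parity of the number of negative squares, and it is zero when the test point is an eigenvalue. The quadratic form gives the number itself, so ties and critical errors need no separate argument. In both formulas, the error enters only through the coefficient of $(\one^T\bx)^2$, and the critical errors are the values at which that coefficient vanishes.

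The same count shows that the common sign of the covariances matters in Theorem~\ref{gen}. For the fully biased input
\[
\bC=\begin{bmatrix}7&-1&-1\\-1&6&1\\-1&1&3\end{bmatrix},
\qquad\text{we have}\qquad
Q_8(\bx)=(8\epsilon-1)(\one^T\bx)^2-(x_2-2x_3)^2 .
\]
The leading eigenvalue is therefore double at $\epsilon=1/8$. So the separation of leading eigenvalues, observed numerically in~\cite{R} for fully biased inputs of all classes, has exceptions when the signs are mixed.

\section*{Appendix 1}

We prove Proposition~\ref{dyn} by combining the inner product used in~\cite{R,RA} with the known explicit solution of Oja's equation~\cite{WE,YHM}.

\begin{proof}
Rescale time so that $\gamma=1$. Since $\bC\bE\bC$ is symmetric and positive definite, $\bE\bC$ is self-adjoint for the inner product $\bx^T\bC\mathbf{y}$, with eigenvalues $\xi_1,\dots,\xi_n>0$. In coordinates $\bz$ with respect to an orthonormal eigenbasis for this product, $\bw^T\bC\bw=|\bz|^2$, and \eqref{sys} becomes $\dot z_i=(\xi_i-|\bz|^2)z_i$. The solution for $t\ge0$ is
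\[
z_i(t)=\frac{z_i(0)e^{\xi_it}}{\sqrt{\rho(t)}},\qquad
\rho(t)=1+\sum_k z_k(0)^2\,\frac{e^{2\xi_kt}-1}{\xi_k},
\]
as one checks from $\dot\rho=2\rho|\bz|^2$. Since $e^{-2\xi t}\rho(t)\to\bp^T\bC\bp/\xi$, the stated limit follows.

Choose the basis so that the limit lies on the $k$-th axis. The Jacobian $\operatorname{diag}(\xi_i-|\bz|^2)-2\bz\bz^T$ is then diagonal at the limit, with entries $-2\xi_k$ and $\xi_i-\xi_k$ for $i\ne k$. They are all negative exactly when $\xi_k$ is the largest eigenvalue and is simple.
\end{proof}

\section*{Appendix 2}

These remarks are not used in the proofs. They connect Theorem~\ref{class} with the remaining details given in~\cite{R}.

\medskip\noindent\textbf{Explicit eigenvalues.} In Classes \textbf{B} and \textbf{C}, the matrix $\bE\bC$ has trace $3sv+\epsilon(3v-2b)$ and determinant $\eta^2(v+2b)$. After removing one copy of $\eta$, the other two eigenvalues are the roots of
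\[
X^2-[2v+b-\epsilon(3v+5b)]X+\eta(v+2b).
\]
This is the quadratic of~\cite{R}, whose signed parameter $c$ is our $-b$. At the excluded endpoint $\epsilon=1/3$, the matrix $\bE\bC=\frac13\one\one^T\bC$ has rank one and positive trace, so $\xi_1>\xi_2=\xi_3=\eta=0$ in every class.

\medskip\noindent\textbf{Loss of accuracy.} In Classes \textbf{B} and \textbf{C} with $\epsilon>0$, the learned vector is never an eigenvector of $\bC$. If it were, it would also be an eigenvector of $\bE$. As $\sg$ is neither parallel nor orthogonal to $\one$, it would lie in $\sg^\perp\cap\one^\perp$, where the eigenvalue of $\bE\bC$ is $\eta<\xi_1$.

\medskip\noindent\textbf{Conventions.} Our class labels agree with the definition of the classes and the proof of Theorem 2.1 in~\cite{R}. The descriptive paragraphs after that proof interchange \textbf{B} and \textbf{C}. In Section 3 of~\cite{R}, the off-diagonal entries are displayed as $-c$, but the calculations use entries $c<0$. We follow the calculations.

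\end{document}
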